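\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,indentfirst,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\def\NN{\mathbb N}
\def\RR{\mathbb R}
\def\KK{\mathbb K}
\def\MM{\mathbb M}
\def\HH{\mathcal H}
\def\LL{\mathscr L}
\def\PP{\mathcal P}
\def\cR{\mathcal R}
\def\cN{\mathcal N}
\def\cF{\mathcal F}
\def\xx{\mathbf{x}}
\def\yy{\mathbf{y}}
\def\zz{\mathbf{z}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Prob}{Prob}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\allowdisplaybreaks
\begin{document}
\title{Exact individual rates for learning algorithms\\ under general source conditions}
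\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the optimal learning curve of a single fixed problem in vector-valued kernel least squares regression, including its constant. To each target function $f$ with an infinite eigenfunction expansion we attach an explicit sequence $\cR_m(f)$, where $m$ is the sample size. For every learning algorithm there is one target, obeying all the source conditions that $f$ obeys, on which the squared error is almost surely at least $(1-o(1))\cR_m(f)$ infinitely often. The bound holds for all large $m$ if and only if $m\cR_m(f)/\log m\to\infty$. In that range, for regularly decaying eigenvalues, one data-driven regularization scheme attains $(1+o(1))\cR_m(f)$ without knowing the marginal distribution, the smoothness or the noise level. Clustered eigenvalues cost an explicit factor, which cannot be improved in general. As consequences we obtain a zero--one law for the individual risk of a source class and a series test for its lower rates.
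\end{abstract}

\section{Introduction}
A learning algorithm receives $m$ examples drawn from an unknown probability measure $\rho$ and estimates the function that relates inputs to outputs. For least squares regression in a reproducing kernel Hilbert space $\HH$, its accuracy is usually described through a source condition $f_\HH\in\Omega_{\phi,R}$ on the target function and the decay of the eigenvalues of the integral operator. Caponnetto and De Vito \cite{Caponnetto} found the minimax rates under H\"older source conditions. Bauer et al.\ \cite{Bauer} analyzed general regularization schemes with general index functions $\phi$. Rastogi and Sampath \cite{Rastogi} combined the two settings and proved matching upper and lower rates. The minimax theory was extended in \cite{Blanchard,Lin}, and Gupta and Sivananthan \cite{Gupta} removed the operator monotonicity required of $\phi$.

A minimax rate need not be the learning curve of any one problem, since the worst measure may change with $m$. Moreover, each target satisfies many source conditions and none of them is the strongest \cite{Mathe}. Individual lower rates \cite{Antos,Gyorfi} address the first point by fixing the measure before $m$ grows. The individual rates of \cite{Caponnetto,Rastogi} fall short of the minimax rate by a power of $m$, which in \cite{Rastogi} increases with the gap between two powers enclosing $\phi$. They hold in expectation, along a subsequence, with an unspecified constant, and they concern a whole class of targets.

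Here we ask for the best learning curve that the smoothness of one given target permits. Let $f_j$ be the $\LL^2$-coefficients of $f$ in the eigenbasis. Take the greatest convex minorant of the tail sums $\sum_{j>k}f_j^2$, and let $s_1\ge s_2\ge\cdots$ be its successive decrements. With noise variance $\sigma^2$, the answer is
$$\cR_m(f)=\sum_{j\ge1}\frac{\sigma^2s_j}{\sigma^2+ms_j}.$$
More precisely, we prove the following.
\begin{enumerate}[(a)]
\item Every algorithm has squared error at least $(1-o(1))\cR_m(f)$, almost surely, on one fixed target that is at least as smooth as $f$ (Theorem \ref{thm.lower}). No decay of the eigenvalues is assumed. The bound always holds infinitely often. It holds for all large $m$ exactly when $m\cR_m(f)/\log m\to\infty$ (Theorem \ref{thm.log}).
\item In that range, under a mild bound on the effective dimension, one data-driven average of spectral cut-off estimators has risk at most $(\chi+o(1))\cR_m(f)$ on all such targets (Theorem \ref{thm.upper}). The number $\chi$ measures clustering of the eigenvalues and equals $1$ for the usual decay laws. An algorithm that does not know the marginal cannot improve on $\chi$ in general (Theorem \ref{thm.chi}).
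\item The individual risk of a source class, divided by Pinsker's minimax bound, is always $0$ or $1$ (Theorem \ref{thm.zeroone}). For the classes of \cite{Rastogi} we find all individual lower rates, and for doubling $\phi$ a series test decides which of them hold at all large $m$ (Theorem \ref{thm.class}).
\end{enumerate}

Some earlier results are close to these. In the Gaussian sequence model, where the basis is known, the best monotone filter can be imitated from the data \cite{Beran,Cavalier}. Brown et al.\ \cite{Brown} showed that a nonparametric estimator can be superefficient at every point, and Barron and Hengartner \cite{Barron} used priors to show that sets of superefficiency are negligible. In kernel regression, Li et al.\ \cite{Li} and Velikanov et al.\ \cite{Velikanov} computed the error of spectral algorithms under power laws. Hucker and Wahl \cite{Hucker} and Kim et al.\ \cite{Kim} compared spectral cut-off with its population version and with other filters, up to constant factors. Huang et al.\ \cite{Huang} gave minimax rates, again up to constants, in terms of a target-dependent dimension. To our knowledge, the lower bound in (a) and its threshold are new even when the basis is known.

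Section 2 fixes the notation and defines the curve $\cR_m(f)$. Section 3 treats, in this order, the upper rates, the lower rates, their sharpness and the consequences for source classes.

\section{Learning a fixed distribution: Notations and assumptions}
Let $X$ be a measurable space, $Y=\RR^d$, and $\rho$ a probability measure on $X\times Y$ with marginal $\nu$ and $E\|y\|_Y^2<\infty$. The examples $(x_i,y_i)$, $i\ge1$, are independent with law $\rho$, and $\zz$ denotes the first $m$ of them. The norm of $\LL^2_\nu$ is written $\|\cdot\|_\rho$. A learning algorithm $l$ is a sequence of measurable maps $\zz\mapsto f^l_\zz$, one for each $m$, and $\mathcal A$ is the set of all algorithms. The algorithms constructed below take values in $\HH$. The lower bounds allow any measurable function as output.

\subsection{The hypothesis space and the admissible measures}
Let $\HH$ be a separable reproducing kernel Hilbert space of measurable functions from $X$ to $Y$. Define $K_x:Y\to\HH$ by $K_x^*f=f(x)$ and assume $\kappa^2:=\sup_x\Tr(K_x^*K_x)<\infty$. The integral operator
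$$L=L_K=\int_XK_xK_x^*\,d\nu(x)$$
satisfies $\|f\|_\rho=\|L^{1/2}f\|_\HH$. We assume that it has infinite rank. Its positive eigenvalues are $t_1\ge t_2\ge\cdots$, with orthonormal eigenvectors $e_j$ whose closed span is $\HH_\nu$. The functions $u_j=e_j/\sqrt{t_j}$ are orthonormal in $\LL_\nu^2$, and we put $f_j=\langle f,u_j\rangle_\rho$. Then
$$\|f\|_\HH^2=\sum_jf_j^2/t_j\quad(f\in\HH_\nu),\qquad \sum_j\|e_j(x)\|_Y^2\le\kappa^2 .$$
We also use the counting function, the effective dimension and the set of spectral gaps:
$$N(\la)=\#\{j:t_j>\la\},\qquad \cN(\la)=\sum_j\frac{t_j}{t_j+\la},\qquad \KK=\{0\}\cup\{k:t_k>t_{k+1}\}.$$

Fix positive constants $M,\Sigma,\sigma$. We call $\rho$ \emph{admissible} if the following conditions hold.
\begin{enumerate}[(i)]
\item The error $E\|f(x)-y\|_Y^2$ has a minimizer $f_\HH$ over $\HH$, which we take in $\HH_\nu$. Hence $\xi=y-f_\HH(x)$ satisfies $E(K_x\xi)=0$.
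\item Almost surely, $E\big(e^{\|\xi\|_Y/M}-\|\xi\|_Y/M-1\mid x\big)\le\Sigma^2/2M^2$. In particular, $E(\|\xi\|_Y^r\mid x)\le\frac12r!\,\Sigma^2M^{r-2}$ for $r\ge2$.
\item Almost surely, $E(\langle\xi,v\rangle_Y^2\mid x)\le\sigma^2\|v\|_Y^2$ for all $v\in Y$.
\end{enumerate}
Conditions (i) and (ii) are those of \cite{Caponnetto,Rastogi}, and they imply (iii) with $\sigma=\Sigma$. The regression function need not belong to $\HH$. For $g\in\HH_\nu$, let $\rho_g$ be the measure with marginal $\nu$ under which $y-g(x)$ is independent of $x$ and has the normal law with mean $0$ and covariance $\sigma^2I$. In the lower bounds, $M$ and $\Sigma$ are supposed large enough for $\rho_g$ to be admissible.

An index function $\phi$ is continuous and nondecreasing on $[0,\kappa^2]$ and vanishes exactly at $0$. With $\psi(t)=\sqrt t\,\phi(t)$ and $\psi_j=\psi(t_j)$, its source set is
$$\Omega_{\phi,R}=\{\phi(L)v:\|v\|_\HH\le R\}=\Big\{f\in\HH_\nu:\sum_jf_j^2/\psi_j^2\le R^2\Big\}.$$
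Polynomial decay of the eigenvalues means that, for some $\alpha,\beta>0$ and $b>1$,
\begin{equation}\label{poly}
\alpha j^{-b}\le t_j\le\beta j^{-b}\qquad(j\in\NN).
\end{equation}

\subsection{The learning curve of a target function}
For $f\in\HH_\nu$ put $F_f(k)=\sum_{j>k}f_j^2$. For $k\in\KK$ this number does not depend on the choice of eigenvectors. We call $f$ \emph{nondegenerate} if $F_f(k)>0$ for every $k$.

\begin{defi}
For $f,g\in\HH_\nu$ we write $g\preceq f$, and say that $g$ is at least as smooth as $f$, if $F_g(k)\le F_f(k)$ for all $k\in\KK$.
\end{defi}

Let $f$ be nondegenerate, and let $G$ be the greatest convex function on $[0,\infty)$ with $G\le F_f$ on $\KK$. It is piecewise linear and decreases to $0$. Its breakpoints lie in $\KK$, and it agrees with $F_f$ at these points and at $0$. It is positive, because $x\mapsto F_f(k)(1-x/k)_+$ is a convex minorant for every $k\ge1$.

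\begin{defi}
The profile of $f$ is the sequence $s_j=G(j-1)-G(j)$. Its weights, its dimension and its learning curve at sample size $m$ are
$$h_j=\frac{ms_j}{\sigma^2+ms_j},\qquad D_m=\sum_jh_j,\qquad \cR_m(f)=\frac{\sigma^2D_m}{m}.$$
\end{defi}

The profile is a form of Halperin's level function \cite{Halperin}. It is positive, nonincreasing, summable and constant on each eigenspace. Therefore $D_m$ increases to infinity and $\cR_m(f)$ decreases to $0$. Conversely, if a sequence $s$ has these four properties and $\sum_js_j/t_j<\infty$, then it is the profile of $\sum_j\sqrt{s_j}\,u_j$.

\begin{prop}\label{prop.profile}
Let $f$ be nondegenerate, $g\preceq f$, and $0\le w_1\le w_2\le\cdots$.
\begin{enumerate}[(i)]
\item If $w_j$ is a function of $t_j$, then $\sum w_jg_j^2$ and $\sum w_js_j$ are both at most $\sum w_jf_j^2$. In particular, $g$ lies in every source set $\Omega_{\phi,R}$ that contains $f$, $\|g\|_\HH\le\|f\|_\HH$, and $\sum s_j/t_j\le\|f\|_\HH^2$.
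\item If $w_j$ is a function of $s_j$, then $\sum w_jg_j^2\le\sum w_js_j$.
\item With the minimum taken over nondecreasing functions $h:(0,\infty)\to[0,1]$,
$$\sum_j\Big\{(1-h_j)^2g_j^2+\frac{\sigma^2}mh_j^2\Big\}\le\cR_m(f)=\min_h\sum_j\Big\{(1-h(t_j))^2f_j^2+\frac{\sigma^2}mh(t_j)^2\Big\}.$$
\end{enumerate}
\end{prop}
\begin{proof}
With $w_0=0$, summation by parts gives
$$\sum_jw_jg_j^2=\sum_{k\ge0}(w_{k+1}-w_k)F_g(k),\qquad \sum_jw_js_j=\sum_{k\ge0}(w_{k+1}-w_k)G(k).$$
In (i) only the indices $k\in\KK$ contribute, and there $F_g$ and $G$ are at most $F_f$. In (ii) only $0$ and the breakpoints of $G$ contribute, and there $F_g\le F_f=G$. For (iii), the quadratic $(1-h)^2s_j+\sigma^2h^2/m$ attains its minimum $\sigma^2h_j/m$ at $h=h_j$. Thus the inequality follows from (ii). Taking $g=f$ shows that the minimum in (iii) is at most $\cR_m(f)$, and (i) with $w_j=(1-h(t_j))^2$ gives the reverse inequality.
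\end{proof}

The profile does not depend on $m$. This will allow a single target to be least favorable at all sample sizes together.

\section{Convergence analysis}
All limits are taken as $m\to\infty$ with the measure $\rho$ fixed. Unless stated otherwise, constants may depend on $\rho$ and $f$ but not on $m$.

\subsection{Upper rates for a known marginal distribution}
When $\nu$ is known, the coefficients of the target can be estimated one at a time.

\begin{prop}\label{prop.coef}
Given $\nu$, there are statistics $Z_j=Z_j(\zz)$ such that, for every admissible $\rho$ with marginal $\nu$ and target $g$,
$$EZ_j=g_j,\qquad \sup_jE(Z_j-g_j)^2\le(1+o(1))\,\sigma^2/m.$$
\end{prop}
\begin{proof}
Put $m_0=\lfloor\sqrt m\rfloor$, $\la=m_0^{-1/4}$ and $\tilde g=(L+\la I)^{-1}\frac1{m_0}\sum_{i\le m_0}K_{x_i}y_i$. Since $E(K_xy)=Lg$,
$$E\|\tilde g-g\|_\HH^2\le\|\la(L+\la I)^{-1}g\|_\HH^2+\frac{\kappa^2E\|y\|_Y^2}{m_0\la^2}\longrightarrow0.$$
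Define $Z_j=\tilde g_j+\frac1{m-m_0}\sum_{m_0<i\le m}\langle y_i-\tilde g(x_i),u_j(x_i)\rangle_Y$. Given $\tilde g$, it has mean $g_j$ and variance at most $(\sigma+\kappa\|\tilde g-g\|_\HH)^2/(m-m_0)$.
\end{proof}

\begin{thm}\label{thm.known}
Let $f$ be nondegenerate and $f_\zz=\sum_jh_jZ_ju_j$. For every admissible $\rho$ with marginal $\nu$ and $f_\HH\preceq f$,
$$E\|f_\zz-f_\HH\|_\rho^2\le(1+o(1))\,\cR_m(f).$$
\end{thm}
\begin{proof}
We have $\sum h_j^2/t_j\le m\sigma^{-2}\sum s_j/t_j<\infty$, so $f_\zz\in\HH$ almost surely. The bound follows from Propositions \ref{prop.coef} and \ref{prop.profile}(iii).
\end{proof}

\subsection{Upper rates for data-driven regularization}
We now construct an algorithm that uses only the kernel and the sample. For a sample of size $m$ write
$$\hat L=\frac1m\sum_{i=1}^mK_{x_i}K_{x_i}^*,\qquad S_\xx^*\yy=\frac1m\sum_{i=1}^mK_{x_i}y_i.$$
Let $(\hat t_j,\hat e_j)$ be the eigenpairs of $\hat L$ in decreasing order. The spectral cut-off estimators are
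$$f^{(k)}=\sum_{j\le k}\hat t_j^{-1}\langle S_\xx^*\yy,\hat e_j\rangle_\HH\,\hat e_j,\qquad 0\le k\le\rank\hat L.$$
For $p\in\NN$, let $\cF_p$ consist of the averages $\frac1q(f^{(k_1)}+\dots+f^{(k_q)})$ with $q\le p$, all $k_i<2^p$, and $\HH$-norm at most $p$. It has at most $p2^{p^2}$ elements.

\begin{defi}\label{def.alg}
Given $1\le n<m$, form the sets $\cF_p$ from the first $m-n$ examples. The estimator $\hat f_\zz$ is the function $\varphi$ in a pair $(p,\varphi)$, $\varphi\in\cF_p$, that minimizes
$$\frac1n\sum_{i=m-n+1}^m\|\varphi(x_i)-y_i\|_Y^2+\frac{p^5}n.$$
\end{defi}
A minimizer exists because $0\in\cF_1$, so that only finitely many $p$ compete.

The main step is to compare the empirical cut-off with the population cut-off, with an error of smaller order than the risk. Fix $1<c\le2$. For $\la>0$, let $P^-$, $P^0$ and $P^+$ be the spectral projections of $L$ for $[0,\la/c]$, $(\la/c,c\la]$ and $(c\la,\infty)$. Let $\hat P$ be the spectral projection of $\hat L$ for $(\la,\infty)$, and $\hat Q=I-\hat P$. With $g=f_\HH$ and $\zeta=\frac1m\sum_iK_{x_i}\xi_i$, put
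$$f_{\zz,\la}=f^{(\rank\hat P)}=\hat Pg+\hat L^{-1}\hat P\zeta,\qquad \bar f_\la=P^+g+L^{-1}P^+\zeta=\sum_{t_j>c\la}(g_j+\bar\xi_j)u_j.$$
Here $\bar\xi_j=\frac1m\sum_i\langle\xi_i,u_j(x_i)\rangle_Y$ has mean $0$ and variance at most $\sigma^2/m$.

\begin{prop}\label{prop.lin}
Let $\rho$ be admissible, and let $\la=\la_m\to0$ with $\cN(\la)/(m\la)\to0$. Then
$$\big(E\|f_{\zz,\la}-\bar f_\la\|_\rho^2\big)^{1/2}\le9\Big(\|P^0g\|_\rho+\sigma\sqrt{\frac{\rank P^0}m}\Big)+o\Big(\sqrt{\frac{\cN(\la)}m}\Big).$$
\end{prop}
\begin{proof}
Norms without a subscript are those of $\HH$ or of operators on $\HH$. Put
$$A=(L+\la I)^{1/2},\quad \hat A=(\hat L+\la I)^{1/2},\quad \Delta=\hat L-L,\quad \delta=\frac{\|A^{-1}\Delta\|}{\sqrt\la},\quad \tau=1+\delta,\quad c'=\frac c{c-1}.$$
For $v\in\HH$ we have $\|\Delta v\|\le\delta\sqrt\la\|Av\|$. Therefore
$$\|Av\|^2=\|\hat Av\|^2-\langle\Delta v,v\rangle\le\|\hat Av\|^2+\delta\|Av\|\,\|\hat Av\|,$$
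which gives $\|Av\|\le\tau\|\hat Av\|$. It follows that
\begin{equation}\label{basic}
\|A\hat Q\|\le\tau\sqrt{2\la},\qquad \|A\hat L^{-r-1}\hat P\|\le\tau\sqrt{2/\la}\;\la^{-r}\quad(r\ge0).
\end{equation}
We have $f_{\zz,\la}-\bar f_\la=\la T_1g+T_2\zeta$, where $T_1=(\hat P-P^+)/\la$ and $T_2=\hat L^{-1}\hat P-L^{-1}P^+$. We estimate these operators on the three spectral subspaces.

\medskip\noindent{\bf Case 1:} $v=P^+v$. Iterating $\hat Qv=\hat L\hat QL^{-1}v-\hat Q\Delta L^{-1}v$ gives
$$\hat Qv=-\sum_{r\ge0}\hat L^r\hat Q\Delta L^{-r-1}v,$$
since the remainder after $r$ steps has norm at most $c^{-r}\|v\|$. As $\|AL^{-r-1}v\|\le2(c\la)^{-r}\|A^{-1}v\|$, (\ref{basic}) yields $\|A\hat Qv\|\le3c'\tau\delta\la\|A^{-1}v\|$. Now $T_1v=-\hat Qv/\la$ and $T_2v=-\hat L^{-1}\hat P\Delta L^{-1}v-\hat QL^{-1}v$. Hence $\|AT_iv\|\le6c'\tau\delta\|A^{-1}v\|$ for $i=1,2$.

\medskip\noindent{\bf Case 2:} $v=P^-v$. Iterating $\hat Pv=\hat L^{-1}\hat P\Delta v+\hat L^{-1}\hat PLv$ gives, in the same way,
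$$\hat Pv=\sum_{r\ge0}\hat L^{-r-1}\hat P\Delta L^rv.$$
Here $\|AL^rv\|\le2\la(\la/c)^r\|A^{-1}v\|$, $T_1v=\hat Pv/\la$ and $T_2v=\hat L^{-1}\hat Pv$. By (\ref{basic}), $\|AT_iv\|\le3c'\tau\delta\|A^{-1}v\|$.

\medskip\noindent{\bf Case 3:} $v=P^0v$. Here $\|v\|\le\sqrt{3\la}\|A^{-1}v\|$ and $\|Av\|\le3\la\|A^{-1}v\|$. Since $T_1v=(v-\hat Qv)/\la$ and $T_2v=\hat L^{-1}\hat Pv$, (\ref{basic}) gives $\|AT_iv\|\le6\tau\|A^{-1}v\|$.

\medskip
Adding the three cases and using $\|v\|_\rho\le\|Av\|$, we obtain
\begin{equation}\label{determ}
\|f_{\zz,\la}-\bar f_\la\|_\rho\le6\big(\la\|A^{-1}P^0g\|+\|A^{-1}P^0\zeta\|\big)+15c'\tau\delta\big(\la\|A^{-1}g\|+\|A^{-1}\zeta\|\big).
\end{equation}
For the first term, $\la^2\|A^{-1}P^0g\|^2\le2\|P^0g\|_\rho^2$ and $E\|A^{-1}P^0\zeta\|^2\le\sigma^2\rank P^0/m$.

For the second term we use the inequality of Pinelis and Sakhanenko \cite{Pinelis}, in the form of \cite[Proposition 2]{Caponnetto}. If a Hilbert space valued variable $\omega$ satisfies $E\|\omega-E\omega\|^r\le\frac12r!\,S^2Q^{r-2}$ for all $r\ge2$, then with probability at least $1-\eta$ the mean of $m$ independent copies is within $2(Q/m+S/\sqrt m)\log(2/\eta)$ of $E\omega$. This applies to $A^{-1}K_x\xi$ with $Q=\kappa M/\sqrt\la$ and $S^2=\Sigma^2\cN(\la)$. It applies to the Hilbert--Schmidt operator $A^{-1}K_xK_x^*$ with $Q=2\kappa^2/\sqrt\la$ and $S^2=\kappa^2\cN(\la)$. Eventually $m\la\ge\cN(\la)\ge1$, so integration of the tails gives, for every $r$,
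\begin{equation}\label{moments}
E\delta^r\le C_r\Big(\frac{\cN(\la)}{m\la}\Big)^{r/2},\qquad E\|A^{-1}\zeta\|^r\le C_r\Big(\frac{\cN(\la)}m\Big)^{r/2}.
\end{equation}
Thus the second term of (\ref{determ}) has mean square at most
$$C\,\frac{\cN(\la)}m\Big(\la\|A^{-1}g\|^2+\frac{\cN(\la)}{m\la}\Big).$$
The bracket tends to $0$ because $g\in\HH_\nu$.
\end{proof}

The next statement is a standard bound for penalized hold-out selection.

\begin{prop}\label{prop.select}
Let $\rho$ be admissible and $0<\eta<1$. There is a constant $C$, depending only on $\rho$, $\kappa$ and $\eta$, such that, conditionally on the first $m-n$ examples, for all $p$ and $\varphi\in\cF_p$,
$$E\|\hat f_\zz-f_\HH\|_\rho^2\le\frac{1+\eta}{1-\eta}\|\varphi-f_\HH\|_\rho^2+\frac{Cp^5}n.$$
\end{prop}
\begin{proof}
For $\varphi\in\cF_p$ put $v=\varphi-f_\HH$ and $d_\varphi=\|v\|_\rho^2$. The excess loss $U=\|v(x)\|_Y^2-2\langle v(x),\xi\rangle_Y$ has mean $d_\varphi$. Since $\|v(x)\|_Y\le Cp$, condition (ii) gives $E|U|^r\le\frac12r!\,(Cp^2)^{r-1}d_\varphi$ for $r\ge2$. Let $\bar U_\varphi$ be its average over the last $n$ examples. By Bernstein's inequality, for $u>0$,
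$$\Prob\{|\bar U_\varphi-d_\varphi|>\eta d_\varphi+u\}\le2\exp(-c_1\eta nu/p^2).$$
Hence $\Xi=\sup_p\max_{\varphi\in\cF_p}(|\bar U_\varphi-d_\varphi|-\eta d_\varphi-p^5/n)_+$ satisfies
$$E\Xi\le\sum_pp2^{p^2}\frac{2p^2}{c_1\eta n}e^{-c_1\eta p^3}\le\frac Cn.$$
If $(\hat p,\hat f)$ is the selected pair, then
$$(1-\eta)d_{\hat f}\le\bar U_{\hat f}+\frac{\hat p^5}n+\Xi\le\bar U_\varphi+\frac{p^5}n+\Xi\le(1+\eta)d_\varphi+\frac{2p^5}n+2\Xi.$$
Taking expectations completes the proof.
\end{proof}

For the upper rate we assume
\begin{equation}\label{regular}
\cN(t_k)\le C_0k\qquad(k\in\KK,\ k\ge1),
\end{equation}
and define the \emph{cluster index}
$$\chi=\lim_{a\downarrow1}\ \limsup_{k\in\KK,\ k\to\infty}\frac{N(t_k/a)}k.$$
It is at least $1$, and it is finite because $N(t_k/a)\le(1+a)\cN(t_k)$. Condition (\ref{regular}) holds with $\chi=1$ if $t_j\sim Cj^{-b}$ with $b>1$, or if $\log(1/t_j)\sim Cj^\gamma$ with $\gamma>0$. Under (\ref{poly}) it holds with $\chi\le(\beta/\alpha)^{1/b}$.

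\begin{thm}\label{thm.upper}
Let $\rho$ be admissible and satisfy (\ref{regular}), and let $f_\HH\preceq f$ with $f$ nondegenerate. Suppose that $n=n_m$ satisfies $n/m\to\eps\in[0,1)$ and $m\log^5D_m=o(nD_m)$. Then
$$\limsup_{m\to\infty}\frac{E\|\hat f_\zz-f_\HH\|_\rho^2}{\cR_m(f)}\le\frac\chi{1-\eps}.$$
In particular, $n\sim m/\sqrt{\log m}$ gives the bound $\chi$ whenever $D_m\ge\log m$ eventually, and $n\sim\eps m$ with $\eps>0$ gives the bound $\chi/(1-\eps)$ for every $f$.
\end{thm}
\begin{proof}
We approximate the weights $h_j$ by a staircase with $q$ steps, and move each step to a part of the spectrum that carries little signal and few eigenvalues. Write $g=f_\HH$ and $\cR_m=\cR_m(f)$. In the first three steps, $m$ is the size of the sample from which the sets $\cF_p$ are formed. Fix $q,J\in\NN$ and $\chi'>\chi$. Choose $a\in(1,2]$ with $N(t_k/a)\le\chi'k$ for all large $k\in\KK$, and put $c=a^{1/(2J+1)}$.

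\medskip\noindent{\bf Step 1: the staircase.} For $1\le i\le q$ let $k_i=\#\{j:h_j>i/(q+1)\}$. Then $k_i\in\KK$, $k_i\to\infty$ and $k_i\le(q+1)D_m$. The weights $\tilde h_j=\frac1q\#\{i:j\le k_i\}$ satisfy $(q+1)h_j-1\le q\tilde h_j\le(q+1)h_j$, that is,
\begin{equation}\label{stair}
\tilde h_j\le(1+1/q)h_j,\qquad 1-\tilde h_j\le(1+1/q)(1-h_j).
\end{equation}
For $j>k_i$ we have $s_j=\sigma^2h_j/(m(1-h_j))\le(q+1)\sigma^2h_j/m$. So $F_g(k_i)\le(q+1)\cR_m$ by Proposition \ref{prop.profile}(ii).

\medskip\noindent{\bf Step 2: the thresholds.} Since $g\in\HH_\nu$, we have $\sum_{t_j\le\mu}g_j^2=o(\mu)$ as $\mu\to0$. Letting $\mu_m/\cR_m$ tend to infinity slowly enough, we obtain
\begin{equation}\label{floor}
\mu_m\to0,\qquad \frac{m\mu_m}{D_m}\to\infty,\qquad \sum_{t_j\le\mu_m}g_j^2=o(\cR_m).
\end{equation}
Put $\ell_i=\max(t_{k_i},\mu_m)$. For $\la=\ell_ic^{-2r}$, $1\le r\le J$, the windows $(\la/c,c\la]$ are disjoint subsets of $(\ell_i/a,\ell_i)$. For large $m$ they contain at most $\chi'k_i$ eigenvalues in total, and the corresponding $g_j^2$ sum to at most $(q+2)\cR_m$. Hence one of these values, say $\la_i$, satisfies
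$$\|P^0g\|_\rho^2+\frac{\sigma^2}m\rank P^0\le\frac{3\chi'(q+1)}J\cR_m.$$
We have $\la_i\to0$ and $\la_i\ge\mu_m/2$. By (\ref{regular}), $\cN(\la_i)\le2\cN(t_{k_i})=O(D_m)$. So Proposition \ref{prop.lin} applies and gives
\begin{equation}\label{close}
\big(E\|f_{\zz,\la_i}-\bar f_{\la_i}\|_\rho^2\big)^{1/2}\le\Big(18\sqrt{3\chi'(q+1)/J}+o(1)\Big)\sqrt{\cR_m}.
\end{equation}

\medskip\noindent{\bf Step 3: the average.} The function $\bar f=\frac1q\sum_i\bar f_{\la_i}$ equals $\sum_j\bar h_j(g_j+\bar\xi_j)u_j$, where $\bar h_j=\frac1q\#\{i:t_j>c\la_i\}$. If $t_j>\mu_m$ and $j\le k_i$, then $t_j\ge\ell_i>c\la_i$. Thus $\bar h_j\ge\tilde h_j$ whenever $t_j>\mu_m$. Also $N(c\la_i)\le\chi'k_i$, so
$$\sum_j\bar h_j^2=\frac1{q^2}\sum_{i,i'}\min\{N(c\la_i),N(c\la_{i'})\}\le\frac{\chi'}{q^2}\sum_{i,i'}\min\{k_i,k_{i'}\}=\chi'\sum_j\tilde h_j^2.$$
By (\ref{stair}), (\ref{floor}) and Proposition \ref{prop.profile}(iii), $E\|\bar f-g\|_\rho^2\le(\chi'(1+1/q)^2+o(1))\cR_m$. Together with (\ref{close}), this shows that $\varphi^*=\frac1q\sum_if_{\zz,\la_i}$ satisfies
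\begin{equation}\label{oracle}
\limsup_{m\to\infty}\frac{E\|\varphi^*-g\|_\rho^2}{\cR_m}\le\chi'\Big(1+\frac1q+18\sqrt{3(q+1)/J}\Big)^2.
\end{equation}

Let $p^*$ be the least $p$ with $\varphi^*\in\cF_p$. In the notation of Proposition \ref{prop.lin},
$$\|f_{\zz,\la}\|_\HH\le\|g\|_\HH+\tau\sqrt{2/\la}\,\|A^{-1}\zeta\|_\HH,$$
so all moments of $\|\varphi^*\|_\HH$ are bounded, by (\ref{moments}). Next, $\rank\hat P\le2\Tr(\hat L(\hat L+\la I)^{-1})$. This trace is concave in $\hat L$, so $E\rank\hat P\le2\cN(\la_i)=O(D_m)$ for $\la=\la_i$. Jensen's inequality for the concave function $\log^5(e^4+x)$ now gives $E(p^*)^5=O(\log^5D_m)$.

\medskip\noindent{\bf Step 4: the selection.} Apply the preceding steps to the first $m-n$ examples, and note that $\cR_{m-n}\le\frac m{m-n}\cR_m$. Use Proposition \ref{prop.select} with $(p^*,\varphi^*)$. Its last term has expectation $O(\log^5D_m/n)=o(\cR_m)$. The estimator $\hat f_\zz$ does not depend on $J$, $q$, $\chi'$ or $\eta$. We may therefore let $J\to\infty$ in (\ref{oracle}), then $q\to\infty$, and finally $\chi'\downarrow\chi$ and $\eta\downarrow0$.
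\end{proof}

\subsection{Individual lower rates for general learning algorithms}
We begin with a finite-dimensional estimate. It says that a loss below the Bayes risk is exponentially unlikely under a Gaussian prior. Only the diagonal of the empirical Gram matrix has to be controlled, so no assumption on the eigenfunctions is needed.

\begin{lemma}\label{lem.gauss}
Let $u_1,\dots,u_J$ be orthonormal in $\LL_\nu^2$, and let $v_j>0$ satisfy $\sum_jv_j\|u_j(x)\|_Y^2\le\Lambda$ almost everywhere. Draw independent centered normal variables $\theta_j$ with variances $v_j$, and then $m$ examples from $\rho_g$ with $g=\sum_j\theta_ju_j$. Put $w_j=mv_j/(\sigma^2+mv_j)$ and $D=\sum_jw_j$. For $0<\eps<1/4$ and every estimator $\hat\theta$,
$$\Prob\Big\{\|\hat\theta-\theta\|^2\le(1-4\eps)\frac{\sigma^2D}m\Big\}\le2e^{-cD},$$
where $c>0$ depends only on $\eps$ and $\Lambda/\sigma^2$.
\end{lemma}
\begin{proof}
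Let $\Gamma_{jk}=\frac1m\sum_i\langle u_j(x_i),u_k(x_i)\rangle_Y$. Given $\zz$, the vector $\theta$ is Gaussian with covariance $\frac{\sigma^2}m(\operatorname{diag}(w_j^{-1}-1)+\Gamma)^{-1}$. This matrix dominates $\frac{\sigma^2}mV$, where
$$V=\big(\operatorname{diag}(w_j^{-1}-1)+\Gamma+\eps I\big)^{-1},\qquad \|V\|\le1/\eps.$$
From $V_{jj}\ge1/(V^{-1})_{jj}$ and the inequality $1/x\ge2w_j-w_j^2x$ we get $V_{jj}\ge w_j-w_j^2(\Gamma_{jj}-1+\eps)$. With $W(x)=\sum_jw_j^2\|u_j(x)\|_Y^2$, summation gives
$$\Tr V\ge(1-\eps)D-\frac1m\sum_{i=1}^m\big(W(x_i)-EW\big).$$
Here $0\le W/m\le\Lambda/\sigma^2$ and $EW\le D$. By Bernstein's inequality, $\Tr V\ge(1-2\eps)D$ outside an event of probability at most $\exp(-3\eps^2\sigma^2D/(8\Lambda))$.

A Gaussian vector $Z$ with covariance $C$ and arbitrary mean satisfies $Ee^{-t\|Z\|^2}\le\det(I+2tC)^{-1/2}$ for $t>0$. Hence, outside that event,
$$E\big(e^{-\eps^2m\|\hat\theta-\theta\|^2/\sigma^2}\mid\zz\big)\le\det(I+2\eps^2V)^{-1/2}\le e^{-\eps^2\Tr V+\eps^4\Tr V^2}\le e^{-\eps^2(1-3\eps)D}.$$
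Markov's inequality bounds the conditional probability in question by $e^{-\eps^3D}$.
\end{proof}

\begin{thm}\label{thm.lower}
Let $\nu$ be any marginal and let $f\in\HH_\nu$ be nondegenerate. There is a probability measure $\Pi$ on $\{g:g\preceq f\}$ with the following properties, where the examples are drawn from $\rho_g$.
\begin{enumerate}[(i)]
\item For every $\eps\in(0,1)$ there are $C,c>0$ such that, for all $l\in\mathcal A$ and all $m$,
$$\int\Prob_\zz\big\{\|f_\zz^l-g\|_\rho^2\le(1-\eps)\cR_m(f)\big\}\,d\Pi(g)\le Ce^{-cD_m}.$$
\item If $D_m/\log m\to\infty$, then for every $l\in\mathcal A$ and $\Pi$-almost every $g$,
$$\liminf_{m\to\infty}\frac{\|f_\zz^l-g\|_\rho^2}{\cR_m(f)}\ge1\ \text{ almost surely},\qquad\liminf_{m\to\infty}\frac{E\|f_\zz^l-g\|_\rho^2}{\cR_m(f)}\ge1.$$
\item Without a condition on $D_m$, every infinite subset of $\NN$ has an infinite subset $\MM$ along which the conclusions of (ii) hold.
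\end{enumerate}
\end{thm}
\begin{proof}
A Gaussian series with variances $s_j$ need not satisfy all the tail constraints. We shift the profile slightly, which enforces them together and changes $D_m$ only by $o(D_m)$.

Let $\gamma_j$ be independent standard normal variables. By the law of the iterated logarithm there is $A_0$ such that the event
$$\mathcal E=\Big\{\Big|\sum_{j\le r}(\gamma_j^2-1)\Big|\le\tfrac12A_0r^{2/3}\text{ for all }r\ge1\Big\}$$
has probability at least $1/2$. Define
$$\pi(j)=j+\lceil A_0j^{2/3}\rceil,\qquad v_j=s_{\pi(j)},\qquad g=\sum_j\sqrt{v_j}\,\gamma_ju_j.$$
Since $\sum v_j/t_j\le\sum s_j/t_j\le\|f\|_\HH^2$, the series converges in $\HH$ almost surely. For $k\ge0$,
$$F_g(k)=\sum_{r\ge1}(s_r-s_{r+1})\sum_{j>k,\ \pi(j)\le r}\gamma_j^2.$$
Suppose that an inner sum is nonempty, and let $j_0$ be its largest index. On $\mathcal E$ the sum is at most $j_0-k+A_0j_0^{2/3}\le\pi(j_0)-k\le r-k$. Hence on $\mathcal E$
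$$F_g(k)\le\sum_r(s_r-s_{r+1})(r-k)_+=G(k)$$
for all $k$, and so $g\preceq f$. Let $\Pi$ be the law of $g$ conditioned on $\mathcal E$.

We have $\#\{j:\pi(j)\le r\}\sim r$. Since $h_1\le1$ and $D_m\to\infty$, it follows that
$$\sum_jh_{\pi(j)}=\sum_r(h_r-h_{r+1})\,\#\{j:\pi(j)\le r\}=(1+o(1))D_m.$$
Choose $J=J(m)$ so that also $\sum_{j\le J}h_{\pi(j)}=(1+o(1))D_m$. Under the unconditioned law of $g$, reveal the variables $\gamma_j$ with $j>J$ to the algorithm and subtract their contribution from the responses. Lemma \ref{lem.gauss} then applies with $w_j=h_{\pi(j)}$ and $\Lambda=\kappa^2\|f\|_\HH^2$, because
$$\sum_jv_j\|u_j(x)\|_Y^2\le\kappa^2\sup_j\,(v_j/t_j).$$
Take $\hat\theta_j=\langle f^l_\zz,u_j\rangle_\rho$, use $\eps/5$ in the lemma, and apply Bessel's inequality. This gives (i) for the unconditioned law and large $m$. Conditioning on $\mathcal E$ at most doubles the probability, and the remaining $m$ are covered by increasing $C$.

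If $\sum_{m\in\MM}e^{-cD_m}<\infty$ for every $c>0$, the Borel--Cantelli lemma and Fubini's theorem give the almost sure bound along $\MM$ for $\Pi$-almost every $g$. Fatou's lemma gives the bound in expectation. In (ii) we may take $\MM=\NN$. In (iii) any sufficiently sparse subset will do, since $D_m\to\infty$.
\end{proof}

The algorithm in Theorem \ref{thm.lower} may depend on $\nu$, $\sigma$ and $f$. Since the exceptional set is $\Pi$-null, one target serves for any countable family of algorithms. Combining Theorems \ref{thm.upper} and \ref{thm.lower} gives the exact individual rate.

\begin{corollary}\label{cor.exact}
Suppose that (\ref{regular}) holds, $\chi=1$ and $D_m/\log m\to\infty$, and take $n\sim m/\sqrt{\log m}$ in Definition \ref{def.alg}. Then $E\|\hat f_\zz-g\|_\rho^2\le(1+o(1))\cR_m(f)$ under $\rho_g$ for every $g\preceq f$. Moreover, for every $l\in\mathcal A$ there is one $g\preceq f$ such that, under $\rho_g$,
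$$\lim_{m\to\infty}\frac{E\|\hat f_\zz-g\|_\rho^2}{\cR_m(f)}=1\le\liminf_{m\to\infty}\frac{E\|f^l_\zz-g\|_\rho^2}{\cR_m(f)}.$$
\end{corollary}

\begin{rem}
Suppose that the eigenvalues are simple and $f\in\HH_\nu$. If $f_j^2=Cj^{-\omega}$, comparison with an integral gives
$$\cR_m(f)\sim\frac{\pi/\omega}{\sin(\pi/\omega)}\,C^{1/\omega}\Big(\frac{\sigma^2}m\Big)^{1-1/\omega}.$$
If $f_j^2=e^{-j^\gamma}$, then $D_m\sim(\log m)^{1/\gamma}$, and the condition $D_m/\log m\to\infty$ means $\gamma<1$.
\end{rem}

\subsection{Sharpness of the conditions}
We first show that the growth condition in Theorem \ref{thm.lower}(ii) is necessary. When it fails, an algorithm can try out many guesses about the target at consecutive sample sizes, and one of them will be right. The device is in the spirit of Hodges' superefficient estimator.

\begin{thm}\label{thm.log}
Let $f$ be nondegenerate with $\liminf_mD_m/\log m<\infty$. There are $\vartheta>0$ and $l\in\mathcal A$ such that, for every admissible $\rho$ with marginal $\nu$ and $f_\HH\preceq f$,
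$$\liminf_{m\to\infty}\frac{E\|f^l_\zz-f_\HH\|_\rho^2}{\cR_m(f)}\le1-\frac\vartheta2.$$
\end{thm}
\begin{proof}
Write $g=f_\HH$. Suppose that $D_r\le C_1\log r$ for infinitely many $r$. Define $h_j$ and $D_u$ for real sample sizes $u$, so that $u\,\partial_uD_u=\sum_jh_j(1-h_j)$. Integrating against $du/u$ over $[\sqrt r,r]$, we find a point $u$ of this interval where the sum is at most $2C_1$. Rounding $u$ up at most doubles the sum. Thus there are infinitely many $m$ with
$$\sum_jh_j(1-h_j)\le4C_1,\qquad D_m\le2C_1\log m.$$
Keep a subsequence of them for which the intervals $[m,m+\sqrt m)$ are disjoint. For such $m$ let $k=\#\{j:h_j\ge1/2\}$. Then $\sum_{j\le k}(1-h_j)+\sum_{j>k}h_j\le8C_1$, and with Proposition \ref{prop.profile}(ii) we obtain
\begin{equation}\label{flat}
k=D_m+O(1),\qquad k\le4C_1\log m,\qquad F_g(k)\le\sum_{j>k}s_j\le\frac{16C_1\sigma^2}m.
\end{equation}

Put $\eta=\sigma/\sqrt m$ and $Z_j'=\frac1m\sum_{i\le m}\langle y_i,u_j(x_i)\rangle_Y$, which has mean $g_j$. For $j\le k$ we have $t_j\ge s_j/\|f\|_\HH^2\ge\eta^2/\|f\|_\HH^2$. So each summand has second moment $O(1)$ and fourth moment $O(1/t_j)=O(m)$. It follows that $E(Z_j'-g_j)^4\le C_2\eta^4$, where $C_2$ depends only on $\kappa$, $\|f\|_\HH$, $M$, $\Sigma$ and $\sigma$.

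Let $n_j$ be an integer nearest to $g_j/\eta$, and let $B\ge2$ be an integer. Suppose that the residue of $n_j$ modulo $B$ is given, and round $Z_j'$ to the nearest point of $\eta(n_j+B\mathbb Z)$. If $|Z_j'-g_j|<(B-1)\eta/2$, the result is $\eta n_j$. Otherwise the error is at most $|Z_j'-g_j|+B\eta/2\le3|Z_j'-g_j|$. The mean squared error is therefore at most
$$\frac{\eta^2}4+\frac{36C_2\eta^2}{(B-1)^2}.$$
Fix $B$ so that this is at most $\eta^2/2$.

Put $\vartheta=\min\{1,1/(8C_1\log B)\}$ and $k'=\lfloor\vartheta k\rfloor$. The first $k'$ coordinates have $B^{k'}\le\sqrt m$ possible vectors of residues. Assign these vectors to distinct sample sizes $m'\in[m,m+\sqrt m)$. At size $m'$ the algorithm uses only the first $m$ examples. It rounds $Z'_j$ according to the assigned residues for $j\le k'$, uses the statistics $Z_j$ of Proposition \ref{prop.coef} for $k'<j\le k$, and sets the other coefficients to zero. At all remaining sample sizes it returns $0$.

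For every $g$, one size $m'$ in each interval carries the correct residues. By (\ref{flat}), the risk there is at most
$$\big(k'/2+(1+o(1))(k-k')+O(1)\big)\frac{\sigma^2}m=\Big(1-\frac\vartheta2+o(1)\Big)\cR_m(f).$$
The claim follows because $\cR_{m'}(f)\ge(m/m')\cR_m(f)$.
\end{proof}

By Theorem \ref{thm.known}, the factor $\chi$ is absent when the marginal is known. The next theorem shows that it is a real cost of seeing $L$ only through the sample.

\begin{thm}\label{thm.chi}
Let $X$ be the ball of radius $5$ in $\ell^2$, $Y=\RR$ and $K(x,x')=\langle x,x'\rangle$. For every integer $B\ge2$ and every $l\in\mathcal A$ there is an admissible $\rho$, with nondegenerate target, $t_j\asymp j^{-2}$ and $\chi=B$, such that
$$\limsup_{m\to\infty}\frac{E\|f^l_\zz-f_\HH\|_\rho^2}{\cR_m(f_\HH)}\ge B.$$
\end{thm}
\begin{proof}
Split $\NN$ into the blocks $I_r=\{j:B^{r-1}<j\le B^r\}$, $r\ge0$. Under $\nu_0$, let the blocks of $x$ be independent, with the $r$-th block uniform on the Euclidean ball of radius $B^{-r}\sqrt{|I_r|+2}$. That block has covariance $B^{-2r}I$, and $\|x\|^2\le6$. The functions $u_j(x)=B^rx_j$, $j\in I_r$, are orthonormal for $\nu_0$.

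Put $k_i=B^{i^2}$ and $m_0=1$, and for $i\ge1$ define
$$J_i=\{j:k_{i-1}<j\le k_i\},\qquad v_i=\frac1{k_i^4m_{i-1}},\qquad m_i=\frac i{v_i}.$$
Let $g=\sum_{j\ge2}\theta_ju_j$, where the $\theta_j$ are independent centered normal variables with variance $v_i$ for $j\in J_i$. By Chebyshev's inequality and the Borel--Cantelli lemma, almost surely $\sum_{j\in J_i}\theta_j^2\le2k_iv_i$ for large $i$. Hence $g\in\HH$, and $\sum_{j>k_i}\theta_j^2\le1/m_i$ for large $i$.

Obtain the marginal $\nu_g$ from $\nu_0$ by stretching, for each $i\ge2$, the block $I_{i^2}$ by the factor $1+m_i^{-2}$ in the direction $(\theta_j)_{j\in I_{i^2}}$. This direction becomes the eigenvector of index $k_i/B+1$. Its eigenvalue lies just above that of the rest of its block, which ends at index $k_i$. Thus $t_j\asymp j^{-2}$ and $\chi=B$. The component of $g$ in the block lies along this eigenvector, so Proposition \ref{prop.profile}(iii), with $h$ an indicator function, gives
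\begin{equation}\label{small}
\cR_{m_i}(g)\le\frac{\sigma^2(k_i/B+1)+4}{m_i}\qquad\text{for large }i.
\end{equation}

Let $\rho$ have marginal $\nu_g$, target $g$ and Gaussian noise. Let $\nu^{(i)}$ be $\nu_g$ with the $i$-th stretch omitted. A ball is contained in its stretched copy, so $\nu_g\ge(1+m_i^{-2})^{-1}\nu^{(i)}$. Replacing $\nu_g$ by $\nu^{(i)}$ therefore changes the law of $m_i$ examples by at most $1/m_i$ in total variation, and increases the squared loss by a factor of at most $1+m_i^{-2}$.

The measure $\nu^{(i)}$ depends only on $(\theta_j)_{j\notin J_i}$, and the functions $u_j$, $j\in J_i$, are orthonormal for it and orthogonal to the other $u_j$. Conditionally on $(\theta_j)_{j\notin J_i}$, Lemma \ref{lem.gauss} applies with $\Lambda=3$ and $D=|J_i|\,i/(\sigma^2+i)\sim k_i$. So for large $i$, at sample size $m_i$,
$$\Prob\big\{\|f^l_\zz-g\|_\rho^2\le(1-5\eps)\sigma^2k_i/m_i\big\}\le2e^{-ck_i}+1/m_i,$$
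where the probability is taken over $g$ and $\zz$. The right side is summable. The Borel--Cantelli lemma, Fatou's lemma and (\ref{small}) give the claim for almost every $g$.
\end{proof}

\subsection{Individual rates for source classes}
We return to the classes of measures studied in \cite{Caponnetto,Rastogi}.

\begin{defi}
A positive sequence $a_m$ is an individual lower rate for a class $\PP$ if
$$\mathcal I(\PP,a):=\inf_{l\in\mathcal A}\sup_{\rho\in\PP}\limsup_{m\to\infty}\frac{E\|f^l_\zz-f_\HH\|_\rho^2}{a_m}>0.$$
It is an eventual lower rate if the same holds with $\liminf$ in place of $\limsup$.
\end{defi}

Let $\PP_\phi(\nu)$ be the class of admissible measures with marginal $\nu$ and $f_\HH\in\Omega_{\phi,R}$. Pinsker's bound \cite{Pinsker} for this source set is
$$\cR_m^*(R)=\sup\Big\{\sum_j\frac{\sigma^2s_j}{\sigma^2+ms_j}:s_j\ge0,\ \sum_j\frac{s_j}{\psi_j^2}\le R^2\Big\}=\frac{\sigma^2}mD^*\Big(\frac{mR^2}{\sigma^2}\Big).$$
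The function $D^*(u)=\sup\{\sum_j\frac{x_j}{1+x_j}:x_j\ge0,\ \sum_jx_j/\psi_j^2\le u\}$ is concave, increasing and unbounded. The supremum is attained at $s_j^*=\frac{\sigma^2}m(\psi_j/\theta-1)_+$, where $\theta>0$ makes the constraint an equality. With $h_j^*=(1-\theta/\psi_j)_+$,
\begin{equation}\label{pinsker}
\cR_m^*(R)=\theta^2R^2+\frac{\sigma^2}m\sum_j(h_j^*)^2.
\end{equation}
Indeed, $\sigma^2s/(\sigma^2+ms)\le\theta^2s/\psi_j^2+\sigma^2(h_j^*)^2/m$ for all $s\ge0$, with equality at $s=s_j^*$.

\begin{thm}\label{thm.zeroone}
For every marginal $\nu$, every index function $\phi$ and every positive sequence $a_m$,
$$\mathcal I(\PP_\phi(\nu),a)=\lim_{R'\downarrow0}\limsup_{m\to\infty}\frac{\cR_m^*(R')}{a_m}.$$
For $a_m=\cR_m^*(R)$, this number is either $0$ or $1$.
\end{thm}
\begin{proof}
For the upper bound, take $\theta$ and $h_j^*$ for the radius $R'$. Choose $k_m\to\infty$ with $k_m=o(m\cR_m^*(R'))$. Weight the statistics $Z_j$ of Proposition \ref{prop.coef} by $1$ for $j\le k_m$ and by $h_j^*$ otherwise. For a fixed target $g\in\Omega_{\phi,R}$, the squared bias is at most $\theta^2\sum_{j>k_m}g_j^2/\psi_j^2$, which is eventually at most $\theta^2R'^2$. By (\ref{pinsker}), the risk is at most $(1+o(1))\cR_m^*(R')$.

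For the lower bound, let $\Lambda$ be smaller than the right side. Put $R_i^2=2^{-i}R^2$ and choose increasing $m_i$ with $\cR^*_{m_i}(R_i)>\Lambda a_{m_i}$. We take $m_i$ so large that the maximizer $s^{(i)}$ has at least $i$ positive terms. Then $s=\sum_is^{(i)}$ is the profile of $f=\sum_j\sqrt{s_j}\,u_j\in\Omega_{\phi,R}$, and $\cR_{m_i}(f)>\Lambda a_{m_i}$. Theorem \ref{thm.lower}(iii) and Proposition \ref{prop.profile}(i) give $\mathcal I(\PP_\phi(\nu),a)\ge\Lambda$.

For $a_m=\cR_m^*(R)$ the value is $\omega(0+)$, where $\omega(\delta)=\limsup_{u\to\infty}D^*(\delta u)/D^*(u)$. Here concavity of $D^*$ allows us to pass from integer to real arguments. Since $\omega(\delta^2)\le\omega(\delta)^2\le1$, we have $\omega(0+)\le\omega(0+)^2$, so $\omega(0+)\in\{0,1\}$.
\end{proof}

Finally, let $\PP_{\phi,b}$ be the class of \cite{Rastogi}. It consists of all measures, with any marginal, that satisfy conditions (i) and (ii) of Section 2.1, the decay (\ref{poly}), and $f_\HH\in\Omega_{\phi,R}$. We assume that it is nonempty. For large $u$ and $m$ put
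$$\Psi(t)=t^{\frac12+\frac1{2b}}\phi(t),\qquad k(u)=\big(\Psi^{-1}(u^{-1/2})\big)^{-1/b},\qquad a_m^*=\frac{k(m)}m=\psi\big(\Psi^{-1}(m^{-1/2})\big)^2.$$
Thus $a_m^*$ is the square of the minimax rate in \cite{Rastogi}. We call $\phi$ \emph{doubling} if $\limsup_{t\to0}\phi(2t)/\phi(t)<\infty$. Every index function covered by a finite qualification is doubling.

\begin{thm}\label{thm.class}
The following statements hold for the class $\PP_{\phi,b}$.
\begin{enumerate}[(i)]
\item For any $\phi$, a sequence $a_m$ is an individual lower rate if and only if
$$\lim_{\delta\downarrow0}\limsup_{m\to\infty}\frac{k(\delta m)}{ma_m}>0.$$
If $\phi$ is doubling, this means $\liminf_ma_m/a_m^*=0$. The rate $a_m^*$ itself is an individual lower rate if and only if $\phi$ is not doubling.
\item Let $\phi$ be doubling, and let $a_m$ be eventually nonincreasing with $ma_m\to\infty$. Then $a_m$ is an eventual lower rate if and only if the series
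\begin{equation}\label{series}
\sum_m\frac1{m^2\,\Psi\big((ma_m)^{-b}\big)^2},
\end{equation}
taken over large $m$, converges.
\end{enumerate}
\end{thm}
\begin{proof}
Changing $\sigma$ changes $\cR_m$ and $\cR_m^*$ by bounded factors. For lower bounds we fix one marginal from the class and take $\sigma$ so small that Gaussian noise satisfies condition (ii) of Section 2.1. For upper bounds we take $\sigma=\Sigma$ and $n\sim m/2$ in Theorem \ref{thm.upper}. Every target in the class satisfies $f_\HH\preceq f$ for some nondegenerate $f\in\Omega_{\phi,2R}$, and so
\begin{equation}\label{reduce}
E\|\hat f_\zz-f_\HH\|_\rho^2=O(\cR_m(f)),\qquad\sum_js_j/\psi_j^2<\infty.
\end{equation}

(i) Let $\la=\Psi^{-1}(u^{-1/2})$, so that $u\psi(\la)^2=k(u)\asymp N(\la)$. Splitting the sum at $N(\la)$ gives $D^*(u)\le N(\la)+u\psi(\la)^2$. Taking $x_j=1$ for $j\le\min\{N(\la),k(u)\}$ gives a lower bound of the same order. Hence $D^*(u)\asymp k(u)$, and the condition is sufficient by Theorem \ref{thm.zeroone}.

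For any $R'>0$, a tail of the series in (\ref{reduce}) is at most $R'^2$. So $\cR_m(f)\le O(1/m)+\cR_m^*(R')=(1+o(1))\cR_m^*(R')$. If the condition fails, $\hat f_\zz$ therefore has risk $o(a_m)$ for every measure in the class.

Since $k(u)/u$ is nonincreasing, $k(\delta u)\ge\delta k(u)$. Hence $\liminf a_m/a_m^*=0$ always implies the condition. If $\Psi(2t)\le C\Psi(t)$ near $0$, then $k(C^{-2}u)\le2^{-1/b}k(u)$ for large $u$. Iteration shows that the condition then fails when $\liminf a_m/a_m^*>0$. If $\phi$ is not doubling, then for each $\delta$ there are arbitrarily small $t$ with $\Psi(2t)\ge\delta^{-1/2}\Psi(t)$. For $u=\Psi(t)^{-2}$ and $m=\lceil u\rceil$ this gives
$$k(\delta m)\ge2^{-1/b}k(u)\ge2^{-1-1/b}k(m),$$
so $a_m^*$ satisfies the condition.

(ii) Put $k_i=2^ia_{2^i}$ for large $i$. For $2^i\le m\le2^{i+1}$ we have $k_{i+1}/2\le ma_m\le2k_i$. Since $\phi$ is doubling, $\psi_j\asymp\psi(j^{-b})$, and (\ref{series}) converges if and only if
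\begin{equation}\label{dyadic}
\sum_i\frac{2^{-i}k_i}{\psi_{\lceil k_i\rceil}^2}<\infty.
\end{equation}

Assume (\ref{dyadic}). It remains true after replacing $k_i$ by $\max(k_i,i^2)$, because $1/\psi_j$ grows at most polynomially. With this replacement put
$$s_j=c\sum_i2^{-i}\,\mathbf 1\{t_j\ge t_{\lceil k_i\rceil}\}.$$
The $i$-th indicator is nonzero for $O(k_i)$ values of $j$. For small $c>0$, the sequence $s$ is therefore the profile of some $f\in\Omega_{\phi,R}$. For $2^i\le m\le2^{i+1}$ we have $D_m\ge ck_i/(\sigma^2+c)$. Hence $D_m/\log m\to\infty$ and $\liminf\cR_m(f)/a_m>0$. By Theorem \ref{thm.lower}(ii), $a_m$ is an eventual lower rate.

Conversely, let $a_m$ be an eventual lower rate. By (\ref{reduce}), there are a marginal, a nondegenerate $f\in\Omega_{\phi,2R}$ and $c>0$ with $\cR_m(f)\ge2ca_m$ for large $m$. For every integer $k$ we have $\cR_m(f)\le\sigma^2k/m+G(k)$. Taking $m=2^i$ and $k=n_i:=\lfloor ck_i/\sigma^2\rfloor$ gives $G(n_i)\ge c2^{-i}k_i$.

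Group the indices $i$ according to the integer $r$ with $2^r\le n_i<2^{r+1}$. Within a group $k_i\asymp2^r$. So the sum of $2^{-i}k_i$ over the group is at most a constant times its first term, and hence at most $CG(2^r)$. The series (\ref{dyadic}) is thus bounded by a constant times
$$\sum_r\frac{G(2^r)}{\psi_{2^r}^2}=\sum_js_j\sum_{2^r<j}\frac1{\psi_{2^r}^2}\le\sum_j\frac{s_j}{\phi(t_j)^2}\sum_{2^r<j}\frac{2^{rb}}\alpha\le C\sum_j\frac{s_j}{\psi_j^2},$$
which is finite.
\end{proof}

\begin{corollary}\label{cor.holder}
Let $\phi(t)=t^r$ with $r>0$, and let
$$a_m=m^{-\frac{2br+b}{2br+b+1}}(\log m)^{-\gamma}.$$
Then $a_m$ is an individual lower rate for $\PP_{\phi,b}$ if and only if $\gamma>0$. It is an eventual lower rate if and only if $\gamma>1/(2br+b+1)$.
\end{corollary}

\begin{rem}(Related work)
Under the assumptions of Corollary \ref{cor.holder}, the individual lower rate of \cite{Rastogi} is $m^{-(2br+b+\eps)/(2br+b+1+\eps)}$. The loss of an arbitrarily slow factor in Theorem \ref{thm.class}(i) has classical counterparts in \cite{Antos,Gyorfi}, and the value $0$ in Theorem \ref{thm.zeroone} is the superefficiency described in \cite{Brown}. The use of Gaussian priors for exact constants goes back to \cite{Pinsker}, and the monotone oracle in Proposition \ref{prop.profile}(iii) is that of \cite{Beran,Cavalier}. The series in Proposition \ref{prop.lin} solve the Sylvester equation behind the theorem of Davis and Kahan \cite{Davis}, and the bound $\|Av\|\le\tau\|\hat Av\|$ is close to one in \cite{Guo}. Hold-out selection was shown to attain the minimax rates of kernel regression in \cite{Yao}.
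\end{rem}

\begin{rem}
The results concern the $\LL^2$-norm, finite-dimensional outputs and targets in $\HH$. We have not determined the exact individual curve in the RKHS-norm or for targets outside $\HH$, and we make no claim about the computational cost of Definition \ref{def.alg}.
\end{rem}

\begin{thebibliography}{99}
\bibitem{Antos} A. Antos, L. Gy\"orfi, M. Kohler, Lower bounds on the rate of convergence of nonparametric regression estimates, J. Statist. Plann. Inference 83 (2000), 91--100.
\bibitem{Barron} A. Barron, N. Hengartner, Information theory and superefficiency, Ann. Statist. 26 (1998), 1800--1825.
\bibitem{Bauer} F. Bauer, S. Pereverzev, L. Rosasco, On regularization algorithms in learning theory, J. Complexity 23 (2007), 52--72.
\bibitem{Beran} R. Beran, L. D\"umbgen, Modulation of estimators and confidence sets, Ann. Statist. 26 (1998), 1826--1856.
\bibitem{Blanchard} G. Blanchard, N. M\"ucke, Optimal rates for regularization of statistical inverse learning problems, Found. Comput. Math. 18 (2018), 971--1013.
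\bibitem{Brown} L. D. Brown, M. G. Low, L. H. Zhao, Superefficiency in nonparametric function estimation, Ann. Statist. 25 (1997), 2607--2625.
\bibitem{Caponnetto} A. Caponnetto, E. De Vito, Optimal rates for the regularized least-squares algorithm, Found. Comput. Math. 7 (2007), 331--368.
\bibitem{Yao} A. Caponnetto, Y. Yao, Cross-validation based adaptation for regularization operators in learning theory, Anal. Appl. 8 (2010), 161--183.
\bibitem{Cavalier} L. Cavalier, A. B. Tsybakov, Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation, Math. Methods Statist. 10 (2001), 247--282.
\bibitem{Davis} C. Davis, W. M. Kahan, The rotation of eigenvectors by a perturbation. III, SIAM J. Numer. Anal. 7 (1970), 1--46.
\bibitem{Guo} Z.-C. Guo, S.-B. Lin, D.-X. Zhou, Learning theory of distributed spectral algorithms, Inverse Problems 33 (2017), 074009.
\bibitem{Gupta} N. Gupta, S. Sivananthan, Revisiting general source condition in learning over a Hilbert space, arXiv:2503.20495.
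\bibitem{Gyorfi} L. Gy\"orfi, M. Kohler, A. Krzy\.zak, H. Walk, A Distribution-Free Theory of Nonparametric Regression, Springer, 2002.
\bibitem{Halperin} I. Halperin, Function spaces, Canad. J. Math. 5 (1953), 273--288.
\bibitem{Huang} D. Huang, Z. Li, Y. Li, Q. Lin, Alignment-sensitive minimax rates for spectral algorithms with learned kernels, arXiv:2509.20294.
\bibitem{Hucker} L. Hucker, M. Wahl, A note on the prediction error of principal component regression in high dimensions, arXiv:2212.04959.
\bibitem{Kim} J. Kim, H. Fu, P. Bartlett, J. D. Lee, J. Wu, Principal component regression dominates all monotone spectral filters for linear regression, arXiv:2609.39440.
\bibitem{Li} Y. Li, W. Gan, Z. Shi, Q. Lin, Generalization error curves for analytic spectral algorithms under power-law decay, arXiv:2401.01599.
\bibitem{Lin} J. Lin, A. Rudi, L. Rosasco, V. Cevher, Optimal rates for spectral algorithms with least-squares regression over Hilbert spaces, Appl. Comput. Harmon. Anal. 48 (2020), 868--890.
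\bibitem{Mathe} P. Math\'e, B. Hofmann, How general are general source conditions?, Inverse Problems 24 (2008), 015009.
\bibitem{Pinelis} I. F. Pinelis, A. I. Sakhanenko, Remarks on inequalities for large deviation probabilities, Theory Probab. Appl. 30 (1986), 143--148.
\bibitem{Pinsker} M. S. Pinsker, Optimal filtering of square-integrable signals in Gaussian noise, Problems Inform. Transmission 16 (1980), 120--133.
\bibitem{Rastogi} A. Rastogi, S. Sampath, Optimal rates for the regularized learning algorithms under general source condition, arXiv:1611.01900.
\bibitem{Velikanov} M. Velikanov, M. Panov, D. Yarotsky, Generalization error of spectral algorithms, arXiv:2403.11696.
\end{thebibliography}
\end{document}
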